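# SLICING CONSISTENCY VIA PAIRWISE DIFFERENCES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Adaptive slicing selects the slices for the sliced inverse regression (SIR) or the sliced average variance estimation (SAVE) by maximizing a penalized trace. Wang (2022) stated that, for a response with a fixed finite support, the selected scheme converges to the optimal one. We give a short proof of the SIR theorem, assuming finite second moments and a consistent initial estimator, with no rate. By Lagrange's identity, the rescaled criterion is the number of slices plus a sum of terms, each tending to zero or infinity. Under finite fourth moments, the same identity proves the SAVE theorem for an optimal scheme in scale. The SAVE theorem is false as originally stated: no moment of order below four suffices, and for an optimal scheme in location it fails in a normal model with constant variance. Under finite fourth moments, we determine when the location statement holds, apart from a boundary case.

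**Key words and phrases:** Adaptive slicing, BIC, Lagrange's identity, SAVE, selection consistency, SIR.

## 1. Introduction

Inverse regression reduces the dimension of a predictor $\boldsymbol X\in\mathbb R^p$ by examining how its moments change with a response $Y$. The sliced inverse regression (SIR; Li (1991)) looks at conditional means, and the sliced average variance estimation (SAVE; Cook and Weisberg (1991)) looks at conditional covariances. Both group the values of $Y$ into slices, and the grouping can matter greatly, especially for the SAVE (Li and Zhu (2007)).

One response to this difficulty is to pool many groupings (Zhu, Zhu and Feng (2010); Cook and Zhang (2014)). Wang (2022), building on Jiang, Ye and Liu (2015), instead selects one grouping by a penalized trace. Theorems 1 and 2 of that paper assert that the selection is consistent for the SIR and the SAVE, respectively, when $Y$ has finite support. The article prepares for the proofs by dividing the competing schemes into over-slicing and under-slicing classes. It assumes a $\sqrt n$-consistent initial estimator, and reports that the SAVE is the harder case. The proofs themselves are in an online supplement that we have not seen, so our comparison rests on this description. We know of no other proof.

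The reason such criteria work is classical: a penalty like that of Schwarz (1978) is larger than the noise and smaller than any fixed lack of fit. Nishii (1984) used this for variable selection, and Yao (1988) for change points; see also Zheng, Eckley and Fearnhead (2019). Closest to our setting, Maj-Kańska, Pokarowski and Prochenka (2015) merge the levels of a factor using pairwise dissimilarities and an information criterion. Our algebraic tool, Lagrange's identity, is also classical, and is familiar from cluster analysis. We claim none of these ideas as new.

In this study, we use that identity to read off the limit of the criterion for all schemes from one formula. We never expand a difference of two criteria, examine how a wrong scheme overlaps the optimal one, or use a rate for the initial estimator. This proves Wang's Theorem 1 in full, in one paragraph. With finite fourth moments, a few more lines prove the scale case of Wang's Theorem 2. That theorem cannot be proved as printed, because its scale case needs a moment condition and its location case is false.

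Section 2 recalls the criteria, and Section 3 states the identity. The results for the SIR and the SAVE are in Sections 4.1 and 4.2. Section 5 gives two counterexamples, and Section 6 concludes. The proofs form the Supplementary Material, which follows Section 6.

We write $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\operatorname{span}(\mathbf M)$ for the column space of $\mathbf M$. Limits of random quantities are in probability unless stated otherwise.

## 2. Review of Adaptive Slicing

Let $Y$ take values in $\{1,\ldots,K\}$, with $K$ and $p$ fixed, and put $\pi_k=P(Y=k)$. Let $\boldsymbol X$ have finite second moments and a nonsingular covariance matrix $\boldsymbol\Gamma$. Define

$$
\boldsymbol Z=\boldsymbol\Gamma^{-1/2}\{\boldsymbol X-\mathrm E(\boldsymbol X)\},\qquad \boldsymbol\mu_k=\mathrm E(\boldsymbol Z\mid Y=k),\qquad \boldsymbol\Sigma_k=\operatorname{Cov}(\boldsymbol Z\mid Y=k).
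$$

The two kernel matrices are

$$
\mathbf M_{SIR}=\sum_k\pi_k\boldsymbol\mu_k\boldsymbol\mu_k^\top,\qquad \mathbf M_{SAVE}=\sum_k\pi_k(\mathbf I-\boldsymbol\Sigma_k)^2 .
$$

Each is a weighted sum of matrices of the form $\mathbf A\mathbf A^\top$. Hence, when all $\pi_k>0$, $\operatorname{span}(\mathbf M_{SIR})$ contains every $\boldsymbol\mu_k$, and $\operatorname{span}(\mathbf M_{SAVE})$ contains the columns of every $\mathbf I-\boldsymbol\Sigma_k$.

A *slice* $\mathcal B$ is a nonempty set of consecutive values of $Y$. A *slicing scheme* $\mathcal S$ is a partition of $\{1,\ldots,K\}$ into $|\mathcal S|$ slices. We say that $\mathcal S$ *refines* $\mathcal S_0$ if each slice of $\mathcal S$ lies within a slice of $\mathcal S_0$.

A scheme $\mathcal S_0$ is *optimal in location* if $\boldsymbol\mu_k$ is constant on each of its slices and differs between neighboring slices. It is *optimal in scale* if all the $\boldsymbol\mu_k$ are equal, while $\boldsymbol\Sigma_k$ is constant on each slice and differs between neighboring slices. Wang (2022) asks for distinct values on all slices, which is a special case.

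Given independent copies $(\boldsymbol x_i,y_i)$, $i=1,\ldots,n$, of $(\boldsymbol X,Y)$, let $\boldsymbol z_i=\hat{\boldsymbol\Gamma}^{-1/2}(\boldsymbol x_i-\bar{\boldsymbol x})$, where $\bar{\boldsymbol x}$ and $\hat{\boldsymbol\Gamma}$ are the sample mean and covariance. Let $f_{\mathcal B}$ be the fraction of observations with $y_i\in\mathcal B$, and let $\hat{\boldsymbol\mu}_{\mathcal B}$ and $\hat{\boldsymbol\Sigma}_{\mathcal B}$ be the mean and covariance of their $\boldsymbol z_i$. Sample covariances use the number of observations as divisor, and the subscript $\{k\}$ is shortened to $k$. For a $p\times d$ matrix $\boldsymbol\alpha$, with $d\ge1$, the criteria are

$$
\mathrm{BIC}_1(\mathcal S;\boldsymbol\alpha)=\sum_{\mathcal B\in\mathcal S}f_{\mathcal B}\|\boldsymbol\alpha^\top\hat{\boldsymbol\mu}_{\mathcal B}\|^2-\lambda_n|\mathcal S|,
$$

$$
\mathrm{BIC}_2(\mathcal S;\boldsymbol\alpha)=\sum_{\mathcal B\in\mathcal S}f_{\mathcal B}\|(\mathbf I-\hat{\boldsymbol\Sigma}_{\mathcal B})\boldsymbol\alpha\|^2-\lambda_n|\mathcal S|.
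$$

These are the criteria of Wang (2022), with the traces written as squared norms. There, $\lambda_n=d\log(n)/n$ for $\mathrm{BIC}_1$, and $\lambda_n=d(d+3)\log(n)/(2n)$ for $\mathrm{BIC}_2$. Let $\hat{\mathcal S}_1(\boldsymbol\alpha)$ and $\hat{\mathcal S}_2(\boldsymbol\alpha)$ be any maximizers over $\mathcal S$.

## 3. The Pairwise-Difference Principle

The loss from merging several response values into one slice can be written in terms of differences alone.

**Lemma 1** (Lagrange's identity). *For $k\in\mathcal B$, let $f_k>0$, and let $\boldsymbol u_k$ be vectors or matrices of a common size. Put $f_{\mathcal B}=\sum_{k\in\mathcal B}f_k$ and $\boldsymbol u_{\mathcal B}=\sum_{k\in\mathcal B}f_k\boldsymbol u_k/f_{\mathcal B}$. Then*

$$
\sum_{k\in\mathcal B}f_k\|\boldsymbol u_k\|^2-f_{\mathcal B}\|\boldsymbol u_{\mathcal B}\|^2=\sum_{j,k\in\mathcal B:\,j<k}\frac{f_jf_k}{f_{\mathcal B}}\|\boldsymbol u_j-\boldsymbol u_k\|^2 .
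$$

The terms on the right are nonnegative, so they can be examined one at a time. Moreover, when two response values have the same population moment, that moment cancels in the difference. The estimated standardization and the initial estimator then enter only as bounded factors.

## 4. Consistency of Adaptive Slicing

We work in the setting of Section 2, with an initial estimator $\tilde{\boldsymbol\alpha}$, under the following conditions.

**(A1)** $\pi_k>0$ for all $k$.

**(A2)** $\tilde{\boldsymbol\alpha}\tilde{\boldsymbol\alpha}^\top\to\boldsymbol\alpha_0\boldsymbol\alpha_0^\top$, where $\boldsymbol\alpha_0$ is a basis matrix for $\operatorname{span}(\mathbf M_{SIR})$ in the case of $\mathrm{BIC}_1$, and for $\operatorname{span}(\mathbf M_{SAVE})$ in the case of $\mathrm{BIC}_2$.

**(A3)** $\lambda_n\to0$ and $n\lambda_n\to\infty$.

Wang (2022) assumes (A1), assumes (A2) with an error of order $O_p(n^{-1/2})$, and uses penalties that satisfy (A3).

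### 4.1. SIR

**Theorem 1.** *Assume (A1)–(A3), and let $\mathcal S_0$ be optimal in location. Then $P\{\hat{\mathcal S}_1(\tilde{\boldsymbol\alpha})=\mathcal S_0\}\to1$.*

This contains Theorem 1 of Wang (2022).

### 4.2. SAVE

**Theorem 2.** *Assume (A1)–(A3) and $\mathrm E\|\boldsymbol X\|^4<\infty$, and let $\mathcal S_0$ be optimal in scale. Then $P\{\hat{\mathcal S}_2(\tilde{\boldsymbol\alpha})=\mathcal S_0\}\to1$.*

This is the scale case of Theorem 2 of Wang (2022), with a fourth-moment condition that is not stated there. Example 2 shows that the order four cannot be lowered.

In the location case, merging values with different means inflates the covariance of the slice, and this may increase the trace. Let $\pi_{\mathcal B}=P(Y\in\mathcal B)$ and $\boldsymbol\Sigma_{\mathcal B}=\operatorname{Cov}(\boldsymbol Z\mid Y\in\mathcal B)$. The population loss from merging is

$$
\delta(\mathcal B)=\sum_{k\in\mathcal B}\pi_k\|(\mathbf I-\boldsymbol\Sigma_k)\boldsymbol\alpha_0\|^2-\pi_{\mathcal B}\|(\mathbf I-\boldsymbol\Sigma_{\mathcal B})\boldsymbol\alpha_0\|^2 .
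$$

Call a slice *mixed* if it meets more than one slice of $\mathcal S_0$.

**Theorem 3.** *Assume (A1)–(A3), and let $\mathcal S_0$ be optimal in location.*

*(i) If $\mathrm E\|\boldsymbol X\|^4<\infty$, $\boldsymbol\Sigma_k$ is constant on each slice of $\mathcal S_0$, and $\delta(\mathcal B)>0$ for every mixed slice $\mathcal B$, then $P\{\hat{\mathcal S}_2(\tilde{\boldsymbol\alpha})=\mathcal S_0\}\to1$.*

*(ii) If $\boldsymbol\Sigma_k$ is not constant on some slice of $\mathcal S_0$, or $\delta(\mathcal B)<0$ for some mixed slice $\mathcal B$, then $P\{\hat{\mathcal S}_2(\tilde{\boldsymbol\alpha})=\mathcal S_0\}\to0$.*

Given fourth moments, the only case not covered is that in which the smallest $\delta(\mathcal B)$ over mixed slices is exactly zero.

## 5. Counterexamples

Both examples use Wang's penalty, with $p=d=1$ and $\tilde\alpha=\alpha_0=1$. They satisfy every stated hypothesis of Theorem 2 of Wang (2022). In both, $\epsilon$ is independent of $Y$.

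**Example 1. Location.** Let $Y$ be uniform on $\{1,\ldots,10\}$, and let

$$
X=2I(Y=1)+0.8\epsilon,\qquad \epsilon\sim N(0,1).
$$

Then $\operatorname{Var}(X)=1$ and $\Sigma_k=0.64$ for all $k$. The scheme $\mathcal S_0=\{\{1\},\{2,\ldots,10\}\}$ is optimal in location, and its trace tends to $0.36^2=0.1296$.

Now take $\mathcal S=\{\{1,2\},\{3,\ldots,10\}\}$. Because $\Sigma_{\{1,2\}}=1.64$, its trace tends to

$$
0.2\times0.64^2+0.8\times0.36^2=0.1856 .
$$

Both schemes have two slices, so the penalties cancel and $P(\hat{\mathcal S}_2=\mathcal S_0)\to0$. No other choice of $\lambda_n$ would help. Appending independent standard normal predictors gives the same failure for any $p$.

**Example 2. Scale, without fourth moments.** Fix $1<\gamma<2$, and let $\epsilon$ be symmetric, with $P(\epsilon^2>t)=t^{-\gamma}$ for $t\ge1$. Let $Y$ be uniform on $\{1,2,3\}$. Put $X=\epsilon$ if $Y\le2$, and $X=2\epsilon$ if $Y=3$.

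All the $\mu_k$ vanish, $\Sigma_1=\Sigma_2=1/2$, and $\Sigma_3=2$, so $\mathcal S_0=\{\{1,2\},\{3\}\}$ is optimal in scale. We show in Section S4 that $P(\hat{\mathcal S}_2=\mathcal S_0)\to0$. Yet $\mathrm E|X|^r<\infty$ for all $r<2\gamma$, and $2\gamma$ can be arbitrarily close to four.

## 6. Discussion

The SIR criterion is built from slice averages, so Lagrange's identity applies to it exactly. A slice covariance is an average of covariances plus a term for the spread of the means. That term is negligible when the means agree, which is why the scale case of the SAVE reduces to the argument for the SIR. When the means differ, it can reward a wrong merger.

This need not show up in balanced designs. Suppose that the covariances are equal and that $\boldsymbol\mu_Y=\pm\boldsymbol m\ne\boldsymbol 0$ with equal probabilities, as in the inverse regression model simulated by Wang (2022). Then $\mathbf I-\boldsymbol\Sigma_k=\boldsymbol m\boldsymbol m^\top$. For a mixed slice, $\mathbf I-\boldsymbol\Sigma_{\mathcal B}=(1-t)\boldsymbol m\boldsymbol m^\top$, where $t=4q(1-q)\in(0,1]$ and $q=P(\boldsymbol\mu_Y=\boldsymbol m\mid Y\in\mathcal B)$. Hence $\delta(\mathcal B)>0$, in agreement with the good performance reported there.

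Like the original theorems, ours keep $K$ and $p$ fixed. They do not cover a continuous response whose cut points range over all the order statistics.

## Supplementary Material

Throughout, we work on the event that all $f_k>0$ and $\hat{\boldsymbol\Gamma}$ is nonsingular, whose probability tends to one. Let $\bar{\boldsymbol x}_k$ and $\mathbf V_k$ be the sample mean and covariance of the $\boldsymbol x_i$ with $y_i=k$. Note that $\tilde{\boldsymbol\alpha}=O_p(1)$ by (A2).

### S1. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Expanding the squares gives

$$
\sum_{j,k\in\mathcal B}f_jf_k\|\boldsymbol u_j-\boldsymbol u_k\|^2=2f_{\mathcal B}\sum_{k\in\mathcal B}f_k\|\boldsymbol u_k\|^2-2f_{\mathcal B}^2\|\boldsymbol u_{\mathcal B}\|^2 .
$$

Divide by $2f_{\mathcal B}$. $\square$

**Proof of Theorem 1.** Put $\boldsymbol u_k=\tilde{\boldsymbol\alpha}^\top\hat{\boldsymbol\mu}_k$ and $C_n=\sum_kf_k\|\boldsymbol u_k\|^2$, which does not depend on $\mathcal S$. Since $\tilde{\boldsymbol\alpha}^\top\hat{\boldsymbol\mu}_{\mathcal B}=\boldsymbol u_{\mathcal B}$, Lemma 1 gives

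$$
\frac{C_n-\mathrm{BIC}_1(\mathcal S;\tilde{\boldsymbol\alpha})}{\lambda_n}=|\mathcal S|+\sum_{\mathcal B\in\mathcal S}\ \sum_{j,k\in\mathcal B:\,j<k}\frac{f_jf_k}{f_{\mathcal B}}\cdot\frac{\|\boldsymbol u_j-\boldsymbol u_k\|^2}{\lambda_n}.\tag{S.1}
$$

The weights $f_jf_k/f_{\mathcal B}$ have positive limits.

- If $\boldsymbol\mu_j=\boldsymbol\mu_k$, then $\boldsymbol u_j-\boldsymbol u_k=\tilde{\boldsymbol\alpha}^\top\hat{\boldsymbol\Gamma}^{-1/2}(\bar{\boldsymbol x}_j-\bar{\boldsymbol x}_k)=O_p(n^{-1/2})$ by the central limit theorem. As $n\lambda_n\to\infty$, the $(j,k)$ term tends to $0$.
- If $\boldsymbol\mu_j\ne\boldsymbol\mu_k$, then $\|\boldsymbol u_j-\boldsymbol u_k\|^2\to\|\boldsymbol\alpha_0^\top(\boldsymbol\mu_j-\boldsymbol\mu_k)\|^2$, which is positive because $\boldsymbol\mu_j-\boldsymbol\mu_k\in\operatorname{span}(\boldsymbol\alpha_0)$. As $\lambda_n\to0$, the term tends to $\infty$.

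Thus (S.1) tends to $|\mathcal S|$ if $\mathcal S$ refines $\mathcal S_0$, and to $\infty$ otherwise. This limit has the unique minimizer $\mathcal S_0$, and there are finitely many schemes. So, with probability tending to one, $\mathcal S_0$ is the unique maximizer of $\mathrm{BIC}_1$. $\square$

### S2. Proof of Theorem 2

Now put $\boldsymbol u_k=(\mathbf I-\hat{\boldsymbol\Sigma}_k)\tilde{\boldsymbol\alpha}$, $C_n=\sum_kf_k\|\boldsymbol u_k\|^2$, and

$$
D(\mathcal B)=\sum_{k\in\mathcal B}f_k\|\boldsymbol u_k\|^2-f_{\mathcal B}\|(\mathbf I-\hat{\boldsymbol\Sigma}_{\mathcal B})\tilde{\boldsymbol\alpha}\|^2,
$$

so that

$$
\frac{C_n-\mathrm{BIC}_2(\mathcal S;\tilde{\boldsymbol\alpha})}{\lambda_n}=|\mathcal S|+\sum_{\mathcal B\in\mathcal S}\frac{D(\mathcal B)}{\lambda_n}.\tag{S.2}
$$

The within-and-between decomposition of a covariance reads

$$
\hat{\boldsymbol\Sigma}_{\mathcal B}=\sum_{k\in\mathcal B}\frac{f_k}{f_{\mathcal B}}\hat{\boldsymbol\Sigma}_k+\sum_{k\in\mathcal B}\frac{f_k}{f_{\mathcal B}}(\hat{\boldsymbol\mu}_k-\hat{\boldsymbol\mu}_{\mathcal B})(\hat{\boldsymbol\mu}_k-\hat{\boldsymbol\mu}_{\mathcal B})^\top .
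$$

Suppose that $\boldsymbol\mu_k$ is constant on $\mathcal B$. Then $\hat{\boldsymbol\mu}_k-\hat{\boldsymbol\mu}_{\mathcal B}$ is an average of the differences $\hat{\boldsymbol\Gamma}^{-1/2}(\bar{\boldsymbol x}_k-\bar{\boldsymbol x}_j)=O_p(n^{-1/2})$, $j\in\mathcal B$, so the second sum is $O_p(n^{-1})$. Hence $(\mathbf I-\hat{\boldsymbol\Sigma}_{\mathcal B})\tilde{\boldsymbol\alpha}=\boldsymbol u_{\mathcal B}+O_p(n^{-1})$, with $\boldsymbol u_{\mathcal B}=O_p(1)$, and Lemma 1 gives

$$
D(\mathcal B)=\sum_{j,k\in\mathcal B:\,j<k}\frac{f_jf_k}{f_{\mathcal B}}\|\boldsymbol u_j-\boldsymbol u_k\|^2+O_p(n^{-1}).\tag{S.3}
$$

So far, only second moments have been used. In the scale case, (S.3) holds for every slice, so (S.2) has the form (S.1) up to $o_p(1)$.

- If $\boldsymbol\Sigma_j=\boldsymbol\Sigma_k$, then $\boldsymbol u_j-\boldsymbol u_k=\hat{\boldsymbol\Gamma}^{-1/2}(\mathbf V_k-\mathbf V_j)\hat{\boldsymbol\Gamma}^{-1/2}\tilde{\boldsymbol\alpha}=O_p(n^{-1/2})$, by the central limit theorem and the fourth-moment condition.
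- If $\boldsymbol\Sigma_j\ne\boldsymbol\Sigma_k$, then $\|\boldsymbol u_j-\boldsymbol u_k\|^2\to\|\boldsymbol\alpha_0^\top(\boldsymbol\Sigma_j-\boldsymbol\Sigma_k)\|^2$, which is positive because the columns of $\boldsymbol\Sigma_j-\boldsymbol\Sigma_k$ lie in $\operatorname{span}(\boldsymbol\alpha_0)$.

Thus (S.2) tends to $|\mathcal S|$ if $\mathcal S$ refines $\mathcal S_0$, and to $\infty$ otherwise. We conclude as in Theorem 1. $\square$

### S3. Proof of Theorem 3

By the law of large numbers and (A2), $D(\mathcal B)\to\delta(\mathcal B)$ for every slice. Also, (S.3) holds for every unmixed slice.

(i) For an unmixed slice, (S.3) and the first case above give $D(\mathcal B)/\lambda_n\to0$. For a mixed slice, $\delta(\mathcal B)>0$ gives $D(\mathcal B)/\lambda_n\to\infty$. So (S.2) has the same limit as before, and the conclusion follows.

(ii) Write $\delta(\mathcal S)=\sum_{\mathcal B\in\mathcal S}\delta(\mathcal B)$. Since $\lambda_n\to0$,

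$$
\mathrm{BIC}_2(\mathcal S;\tilde{\boldsymbol\alpha})-\mathrm{BIC}_2(\mathcal S_0;\tilde{\boldsymbol\alpha})\to\delta(\mathcal S_0)-\delta(\mathcal S).
$$

It therefore suffices to find $\mathcal S$ with $\delta(\mathcal S)<\delta(\mathcal S_0)$. Passing to the limit in (S.3) shows that $\delta(\mathcal S_0)\ge0$, with strict inequality if $\boldsymbol\Sigma_k$ is not constant on some slice of $\mathcal S_0$. In that case, take the scheme of singletons, for which $\delta(\mathcal S)=0$. If instead $\delta(\mathcal B)<0$ for some $\mathcal B$, take the scheme made of $\mathcal B$ and singletons, for which $\delta(\mathcal S)=\delta(\mathcal B)<0$. $\square$

### S4. Verification of Example 2

We use the following case of the stable limit theorem (Feller (1971, Section XVII.5)). Let $\xi_1,\xi_2,\ldots$ be independent, with $P(\xi_i>t)=t^{-\gamma}$ for $t\ge1$, where $1<\gamma<2$. Then $m^{-1/\gamma}\sum_{i=1}^m(\xi_i-\mathrm E\xi_i)$ converges in distribution to a nondegenerate stable law, which has a density.

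For $k=1,2$, the variance $V_k$ is the average of the $\epsilon_i^2$ with $y_i=k$, minus $\bar x_k^2=O_p(n^{-1})$. Given the responses, the two averages are independent, and $f_k\to1/3$ almost surely. Hence $n^{1-1/\gamma}(V_1-V_2)$ converges in distribution to a law with a density.

Here $\lambda_n=2\log(n)/n$ and $\gamma<2$, so $n^{2-2/\gamma}\lambda_n\to0$. It follows that $(V_1-V_2)^2/\lambda_n\to\infty$. Since $u_1-u_2=(V_2-V_1)/\hat\Gamma$, equation (S.3) gives $D(\{1,2\})/\lambda_n\to\infty$. By (S.2), the scheme of singletons has a larger criterion than $\mathcal S_0$ with probability tending to one. $\square$
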